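# A Darling–Erdős Law and the Exact Detection Boundary for Partition-wise Regression and Classification Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition-wise models cut the predictor space into a grid and fit a simple submodel in each region. Because the grid is chosen from the data, it improves the fit even when no partition exists. This paper determines the size of that improvement when each of $d$ predictors receives one change point and no minimum region size is imposed. The maximal log-likelihood ratio is of order $d\log\log n$ and has an explicit Gumbel limit, the same for linear, logistic and probit submodels. For $d\ge2$ the limit involves a constraint that has no one-predictor counterpart: the gains of the individual regions must satisfy Hall's marriage condition. The statistics of different predictor sets, nested or not, are asymptotically independent. Hall's condition is also shown to be the exact boundary between grids that can be detected and grids that cannot.

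## 1 Introduction

Splitting the predictor space into regions is a common way to obtain a model that is both flexible and readable. In the partition-wise models of Cheung, Aue and Lee (2016), every change point cuts through the whole space, so that the regions form a grid rather than a tree. Those authors select the grid by minimum description length (MDL). Their large-sample theory takes the set of predictors with change points as known and imposes a minimum span between change points. It leaves aside a prior question. How much likelihood does the best grid gain when there is no partition, and how strong must a true grid be to stand out?

For one predictor the answer is classical. The maximal likelihood ratio obeys an extreme value law of the type found by Darling and Erdős (1956); see Horváth (1993), Csörgő and Horváth (1997) and, for polynomial submodels, Aue, Horváth and Hušková (2009). Gao, Han and Zhang (2020) show that information of order $\log\log n$ is needed to detect a change in mean, and Verzelen et al. (2023) obtain the sharp constant.

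Less is known for several predictors. Chong and Yan (2014) and Zhang, Li and Tong (2024) study models with several threshold variables whose regimes hold fixed fractions of the sample. Einmahl (1996) gives an extreme value law for the standardized multivariate empirical process, which concerns one corner region. Piterbarg (1996) and Kuriki et al. (2014) give tail formulas for chi-square fields on a fixed domain. The usual passage from a tail formula to a limit law requires distant parts of the field to be nearly independent. This fails for grids, because two grids that share a change point remain strongly dependent however far apart their other change points are.

The aim of this paper is to answer the question for any number of predictors, with one change point in each. The dependence just described changes the limit law, by restricting the integral in the tail formula to a polytope defined by Hall's condition. The same polytope is the exact detection boundary. Neither result appears to have been available for two or more predictors.

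The closest relative of this mechanism is in spin glass theory. Bolthausen and Kistler (2006) study sums of independent Gaussian arrays indexed by subsets of coordinates, and the same family of inequalities determines their free energy. The idea of truncating on every subset is taken from that work. Constraints also alter Poisson intensities in critical energy models (Bovier and Kurkova, 2004). The proofs below further use Pickands' local analysis and the truncated second moment method (Ingster and Suslina, 2003).

Section 2 describes the models and Section 3 the statistics. Section 4 states the results, Section 5 evaluates the limiting constant, and Section 6 concludes. The proofs are collected in the Appendix.

## 2 Partition-wise Models with One Change Point per Predictor

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be i.i.d., with $\mathbf x_i=(1,x_{i,1},\dots,x_{i,P})'$. The number $P$ is fixed and $p=P+1$. The predictors have a strictly positive Lipschitz density $f$ on $[0,1]^P$ and need not be independent.

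Let $\mathcal B\subseteq\{1,\dots,P\}$ be a set of $d\ge1$ predictors with change points $k=(k_j)_{j\in\mathcal B}\in(0,1)^d$. Each $k_j$ is described by the nearer endpoint $\tau_j\in\{0,1\}$, called its *side*, and by its *depth*
$$u_j=-\log|k_j-\tau_j|\ge\log2 .$$
For $S\subseteq\mathcal B$, write $u(S)=\sum_{j\in S}u_j$. The region $\mathcal R_S$ consists of the points that lie between $k_j$ and $\tau_j$ for $j\in S$, and on the other side of $k_j$ for $j\in\mathcal B\setminus S$. For two deep change points, $\mathcal R_\emptyset$ is the bulk, $\mathcal R_{\{1\}}$ and $\mathcal R_{\{2\}}$ are thin strips, and $\mathcal R_{\{1,2\}}$ is a corner.

An observation in $\mathcal R_S$ has conditional log-likelihood $\ell(y_i,\mathbf x_i'\beta_S)$, where $\ell$ is that of the normal linear, logistic or probit model. The hypothesis of no partition is
$$H_0:\ \beta_S=\beta^0\ \text{ for all } S,$$
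with $\beta^0$ fixed and unknown. Let $\dot\ell_i$ and $\ddot\ell_i$ be the first two derivatives of $\ell(y_i,\cdot)$ at $\mathbf x_i'\beta^0$. Under $H_0$, put $\iota(\mathbf x_i)=\operatorname{Var}(\dot\ell_i\mid\mathbf x_i)$ and $d\mu=\iota f\,dx$. In all three models $\iota f$ is positive and Lipschitz.

## 3 Change Point Detection Using the Likelihood Ratio

### 3.1 Linear Regression

Let $\mathrm{RSS}_0$ and $\mathrm{RSS}(k)$ be the residual sums of squares of the global and the partition-wise fit. With $N(0,\sigma^2)$ errors and $\sigma^2$ unknown, the log-likelihood ratio is
$$\Lambda_{\mathcal B}(k)=\frac n2\log\frac{\mathrm{RSS}_0}{\mathrm{RSS}(k)}.\tag{1}$$

### 3.2 Logistic and Probit Regression

For binary responses the log-likelihood ratio is
$$\Lambda_{\mathcal B}(k)=\sum_{S\subseteq\mathcal B}\sup_\beta\sum_{\mathbf x_i\in\mathcal R_S}\ell(y_i,\mathbf x_i'\beta)-\sup_\beta\sum_{i=1}^n\ell(y_i,\mathbf x_i'\beta).\tag{2}$$
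In both settings let $M_{\mathcal B}=\max_k\Lambda_{\mathcal B}(k)$, and let $\hat u_{\mathcal B}$ be the depths of any maximizer. The search is unrestricted, so it includes empty regions, singular designs and perfectly separated regions.

## 4 Large-Sample Theory

Write $N=\log n$ and $L=\log\log n$. For a nonnegative vector $\gamma=(\gamma_S)$ indexed by the nonempty subsets of $\mathcal B$, put $\gamma(A)=\sum_{\emptyset\ne S\subseteq A}\gamma_S$ and define
$$\mathcal H=\{\gamma:\ \gamma(A)\le|A|\ \text{ for all } A\subseteq\mathcal B\}.$$
By the fractional form of Hall's marriage theorem, $\gamma\in\mathcal H$ exactly when each $\gamma_S$ can be shared among the predictors in $S$ so that no predictor receives more than one unit in total.

Let $\nu=p(2^d-1)$. Let $\theta=(\theta_S)_{\emptyset\neq S\subseteq\mathcal B}$ be uniform on the unit sphere of $\mathbb R^\nu$, with blocks $\theta_S=(\theta_{S,0},\dots,\theta_{S,P})$. Define
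$$J_j(\theta)=\sum_{S\ni j}\Big[(\theta_{S,0}+\sqrt3\,\theta_{S,j})^2+\sum_{m\ne0,j}\theta_{S,m}^2\Big],$$
$$\kappa_d=\mathbb E\Big[\mathbf 1\big\{(d|\theta_S|^2)_S\in\mathcal H\big\}\prod_{j\in\mathcal B}J_j(\theta)\Big],\tag{3}$$
$$a_{n,d}=dL+\Big(\frac\nu2+d-1\Big)\log(dL)+\log\frac{2^d\kappa_d}{d!\,\Gamma(\nu/2)}.\tag{4}$$
The indicator equals one whenever $|\theta_{\mathcal B}|$ is close to one, so $\kappa_d>0$.

**Theorem 4.1.** *Suppose $H_0$ holds in the linear, logistic or probit model. Then, jointly over all nonempty $\mathcal B\subseteq\{1,\dots,P\}$,*
$$\big(M_{\mathcal B}-a_{n,|\mathcal B|},\ \hat u_{\mathcal B}/N\big)\to(X_{\mathcal B},V_{\mathcal B})\quad\text{in distribution}\quad(n\to\infty).$$
*All the $X_{\mathcal B}$ and $V_{\mathcal B}$ are independent, $\mathbb P(X_{\mathcal B}\le z)=\exp(-e^{-z})$, and $V_{\mathcal B}$ is uniform on the simplex $\{v\in[0,1]^{\mathcal B}:\sum_jv_j\le1\}$.*

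The indicator in (3) has a simple explanation. The gain of $\mathcal R_S$ depends essentially only on the change points in $S$. The regions with $S\subseteq A$ are therefore optimized over about $N^{|A|}$ positions, and together they cannot gain much more than $|A|L$. A tail formula also counts exceedances that break this rule. For $d\ge2$ these make up a positive fraction of the expected number of exceedances, although with probability tending to one none of them occurs.

By Theorem 4.1, the test that rejects $H_0$ when
$$\max_{\mathcal B}\big(M_{\mathcal B}-a_{n,|\mathcal B|}\big)>\log\frac{2^P-1}{-\log(1-\alpha)}\tag{5}$$
has asymptotic level $\alpha\in(0,1)$. To study its power, put $r=L^2$ and
$$\mathcal U=\{u:\ \min_ju_j>r,\ u(\mathcal B)<N-r\}.$$
After scaling by $N$, this set fills all but a vanishing part of the simplex. For fixed $\mathcal B$ and $\gamma$, let $\mathcal A_n(\gamma)$ be the class of partition-wise models with $u\in\mathcal U$, $\beta_\emptyset=\beta^0$ and
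$$\frac n2\int_{\mathcal R_S}\{\mathbf x'(\beta_S-\beta^0)\}^2\,d\mu=\gamma_SL,\qquad\emptyset\ne S\subseteq\mathcal B.$$
To first order, the left side is the Kullback–Leibler information carried by $\mathcal R_S$.

**Theorem 4.2.** *In each of the three models the following statements hold.*

*(i) If $\gamma(A)<|A|$ for every nonempty $A\subseteq\mathcal B$, then for any sequence of tests, the type I error and the maximal type II error over $\mathcal A_n(\gamma)$ sum to at least $1-o(1)$. This is so even if $\mathcal B$, $\gamma$, $\beta^0$, $f$ and $\sigma$ are known.*

*(ii) If $\gamma\notin\mathcal H$, then the power of the test (5) tends to one uniformly over $\mathcal A_n(\gamma)$.*

Total information therefore does not decide detectability. With two predictors, $1.1\log\log n$ in one strip can be detected, while $1.9\log\log n$ in the corner cannot. For $d=1$ the boundary agrees with that of Verzelen et al. (2023).

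Theorem 4.1 also identifies the penalties that guard against a false partition.

**Corollary 4.1.** *For deterministic penalties, let $\hat{\mathcal B}$ maximize $M_{\mathcal B}-\mathrm{pen}_n(\mathcal B)$, with the value $0$ assigned to $\mathcal B=\emptyset$. Under $H_0$, $\mathbb P(\hat{\mathcal B}=\emptyset)\to1$ if and only if $\mathrm{pen}_n(\mathcal B)-a_{n,|\mathcal B|}\to\infty$ for every nonempty $\mathcal B$. If these differences have finite limits $z_{\mathcal B}$, and $q=\sum_{\mathcal B\neq\emptyset}e^{-z_{\mathcal B}}$, then*
$$\mathbb P(\hat{\mathcal B}=\mathcal B)\to(1-e^{-q})\,e^{-z_{\mathcal B}}/q,\qquad\mathcal B\ne\emptyset .$$

The MDL criterion charges an amount of order $\log n$ per change point, which is far above this critical level.

## 5 Practical Evaluation of the Limit

The weights $q_S=|\theta_S|^2$ are Dirichlet with all parameters $p/2$. They are independent of the directions $\theta_S/|\theta_S|$, which are independent and uniform. The second and fourth moments of the uniform law on a sphere give $\kappa_1=1+2/p$ and
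$$\kappa_2=\mathbb E\Big[\Big\{\Big(1+\frac2p\Big)^2(1-q_1)(1-q_2)-\frac{8q_{12}^2}{p^2(p+2)}\Big\}\mathbf 1\{q_1\le\tfrac12,\ q_2\le\tfrac12\}\Big].$$
For $P=3$ the expectation without the indicator is $20/21$. The two excluded events are disjoint and symmetric, and conditioning on $v=1-q_1$ gives
$$\kappa_2=\frac{20}{21}-2\int_0^{1/2}\Big(\frac94v-\frac{23}{20}v^2\Big)20v^3(1-v)\,dv=\frac{133}{192}.$$
In this case Hall's condition removes about 27% of the intensity.

Limits of Darling–Erdős type are approached slowly, and no finite-sample accuracy is claimed for (4). In the linear model the null law of (1) given the design is free of parameters, so critical values can also be simulated.

## 6 Conclusion

This paper derives the joint null limit of the likelihood ratios of grids with one change point per predictor, and the exact boundary for detecting such grids. Both are governed by Hall's condition, and neither depends on the design density or on which of the three submodels is used. Several change points per predictor, a growing number of predictors, and vectors $\gamma$ on the detection boundary itself are not covered.

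## A Appendix

Throughout, $n$ is large and $c$ is a positive constant that may change from line to line. An event is *overwhelming* if its complement has probability $O(N^{-K})$ for every $K$. Probabilities refer to $H_0$ unless stated otherwise.

In the linear model it suffices to treat (2) with $\sigma$ known. Indeed, if $\Lambda$ denotes (2), then (1) equals $-\frac n2\log(1-2\sigma^2\Lambda/\mathrm{RSS}_0)$. This is increasing in $\Lambda$, and it equals $\Lambda+o_p(1)$ when $\Lambda=O_p(L)$, because $\mathrm{RSS}_0/(n\sigma^2)=1+O_p(n^{-1/2})$ under $H_0$ and uniformly over $\mathcal A_n(\gamma)$.

### Proof of Theorem 4.1

Six lemmas precede the proof. Lemmas 1 and 2 concern the likelihood, and Lemmas 3 and 4 an approximating Gaussian field. Lemma 5 links the two, and Lemma 6 gives the limit law.

Consider boxes $C\subseteq[0,1]^P$ that contain a vertex of the cube. Call $C$ *large* if $n|C|\ge L^{20}$, and call $C,C'$ *$\delta$-close* if $|C\triangle C'|\le\delta|C|$, where $\delta\le1/4$. Let $\phi_C$ be the Gram–Schmidt orthonormalization of $1,x_1,\dots,x_P$ in $L^2(C,\mu)$, extended by zero. After $C$ is rescaled to the unit cube, the Gram matrix is uniformly well conditioned and Lipschitz in the endpoints. Hence, for $\delta$-close boxes,
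$$|\phi_C|\le c|C|^{-1/2}\mathbf 1_C,\qquad|\phi_C-\phi_{C'}|\le c|C|^{-1/2}(\delta\mathbf 1_{C\cap C'}+\mathbf 1_{C\triangle C'}).\tag{6}$$
Put $U(C)=n^{-1/2}\sum_i\dot\ell_i\phi_C(\mathbf x_i)$ and
$$\ell_C(h)=\sum_i\big\{\ell\big(y_i,\mathbf x_i'\beta^0+n^{-1/2}h'\phi_C(\mathbf x_i)\big)-\ell(y_i,\mathbf x_i'\beta^0)\big\},\qquad G(C)=\sup_h\ell_C(h)\ge0.$$
Then
$$\Lambda_{\mathcal B}=\sum_{S\subseteq\mathcal B}G(\mathcal R_S)-G([0,1]^P).\tag{7}$$

**Lemma 1.** *On an overwhelming event, the following hold uniformly over large boxes.*

*(i) $C$ holds at most $cn|C|$ observations, and $n^{-1}\sum_i\iota(\mathbf x_i)\phi_C\phi_C'(\mathbf x_i)=I+O(L^{-9})$.*

*(ii) $|U(C)|\le L$, and $|U(C)-U(C')|\le L^{-3}$ if $C,C'$ are $L^{-9}$-close.*

*(iii) $\ell_C(h)=h'U(C)-|h|^2/2+O(L^{-7})$ for $|h|\le3L$, and $G(C)=|U(C)|^2/2+O(L^{-7})$.*

*Proof.* The following consequence of Massart (2007, Theorem 6.8) is used. Suppose every $g$ in a pointwise separable class satisfies $\mathbb E|g|^m\le m!\,v^2b^{m-2}/2$ for all $m\ge2$. Suppose also that, for each $\delta\le v$, the class is covered by $(c/\delta)^c$ brackets whose widths satisfy these bounds with $\delta$ in place of $v$. Put $t'=t+\log(c/v)$. Then, with probability at least $1-2e^{-t}$,
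$$\sup_g\Big|n^{-1/2}\sum_i\{g(\mathbf x_i,y_i)-\mathbb Eg\}\Big|\le c\big\{v\sqrt{t'}+(b+v)n^{-1/2}t'\big\}.$$

Group the large boxes by their vertex and by the integer parts of their log side lengths. There are $O(N^P)$ groups. Within a group, apply the inequality with $t=L^{3/2}$ to the entries of
$$\dot\ell\phi_C,\qquad|C|^{-1/2}\mathbf 1_C,\qquad|C|^{1/2}\iota\phi_C\phi_C',\qquad|C|^{1/2}\ddot\ell\phi_C\phi_C'.$$
Here $\dot\ell$ is conditionally sub-Gaussian and $\ddot\ell$ is bounded. By (6) one may take $v=c$ and $b=c|C|^{-1/2}\le c\sqrt nL^{-10}$. A mesh of order $\delta^2$ in the log side lengths supplies the brackets. The resulting bound is $O(L^{3/4})$. For the differences $\dot\ell(\phi_C-\phi_{C'})$ of $L^{-9}$-close boxes from two groups, $v=cL^{-9/2}$ and the bound is $O(L^{-15/4})$. A union bound gives (i) and (ii), and also (i) with $-\ddot\ell_i$ in place of $\iota(\mathbf x_i)$.

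For $|h|\le3L$, the error in the quadratic Taylor term of $\ell_C$ is $O(L^2L^{-9})$. The cubic remainder is at most $cn|C|\{L/\sqrt{n|C|}\}^3=O(L^{-7})$. The expansion shows that $\ell_C<0$ on $|h|=3L$. Since $\ell_C$ is concave and vanishes at $0$, its maximum lies inside this ball, and (iii) follows. ∎

**Lemma 2.** *Fix $\mathcal B$ and the sides. Uniformly over unit cubes $Q$ of depths,*
$$\mathbb P\Big(\sup_Q\Lambda_{\mathcal B}>(d-\tfrac12)L\Big)\le L^cN^{-d+1/2}.$$

*Proof.* The volume of each region varies over $Q$ by a bounded factor. Call $S$ *small* if $\mathcal R_S$ fails to be large somewhere in $Q$. Mark every observation that lies in $\mathcal R_S$ for some small $S$ and some $u\in Q$. The number of marked observations is binomial with mean $O(L^{20})$, so it is at most $L^{21}$ with overwhelming probability.

Divide each axis of $Q$ with mesh $L^{-10}$, and also at the marked observations. Choose one representative from each of the resulting pieces, of which there are at most $L^c$. Within a piece, each small region holds a fixed set of observations, and the positions of any other region are $L^{-9}$-close. By (7) and Lemma 1, with overwhelming probability $\sup_Q\Lambda_{\mathcal B}$ is at most $1+\max\sum_S\xi_S$. The maximum runs over the representatives, $\xi_S=G(\mathcal R_S)$ for small $S$, and $\xi_S=|U(\mathcal R_S)|^2/2$ otherwise.

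Condition on a design that satisfies Lemma 1(i) and has at most $L^{21}$ marked observations. The representatives are then fixed, and at each of them the $\xi_S$ are independent. It is claimed that
$$\mathbb P(\xi_S>t\mid\text{design})\le L^ce^{-t},\qquad0\le t\le L^2.\tag{8}$$

- Case 1: $S$ is not small. Expanding the cumulant generating function of $\dot\ell_i$ gives $\log\mathbb Ee^{h'U}=|h|^2/2+O(L^{-7})$ for $|h|\le2L$. Choose $L^c$ unit vectors so that every unit vector has inner product at least $1-L^{-2}$ with one of them. Chernoff's bound in these directions gives (8).
- Case 2: $S$ is small and the model is linear. Then $2\xi_S$ is chi-square with at most $p$ degrees of freedom.
- Case 3: $S$ is small and the responses are binary. An empty region has $\xi_S=0$, so let the region hold $m$ observations, $1\le m\le L^{21}$. Then $\mathbb Ee^{\xi_S}$ is the Shtarkov sum, that is, the sum over $y\in\{0,1\}^m$ of the maximized likelihood. Classify $\beta$ by rounding each of the $m$ success probabilities down to a multiple $b_i$ of $1/m$. The classes are determined by at most $m^2$ hyperplanes, so there are at most $cm^{2p}$ of them. Within a class the likelihood is at most $\prod_i(b_i+1/m)^{y_i}(1-b_i)^{1-y_i}$, whose sum over $y$ is $(1+1/m)^m\le e$. Markov's inequality gives (8).

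By (8), $\mathbb Ee^{\min(\xi_S,L^2)}\le L^c$. Independence and Markov's inequality give $\mathbb P(\sum_S\xi_S>t)\le L^ce^{-t}$ for $t<L^2$. A union bound over the representatives finishes the proof. ∎

The Gaussian field is defined next. A proper face $F$ of the cube is given by a nonempty set $S$ and sides $(\tau_j)_{j\in S}$. Attach to each face an independent white noise $W_F$ on $L^2((0,\infty)^S;\mathbb R^{p-|S|})$. For $u\in\mathbb R^S$ let
$$I(u)=\prod_{j\in S}[e^{-u_j-r},e^{-u_j}],$$
and let $\zeta\in[0,1]^S$ be the affinely rescaled position in this box. For $\vartheta\in\mathbb R^p$ put
$$g_{u,\vartheta}=|I(u)|^{-1/2}\mathbf 1_{I(u)}\Big(\vartheta_0+\sqrt3\sum_{j\in S}\vartheta_j(2\zeta_j-1),\ (\vartheta_j)_{j\notin S\cup\{0\}}\Big).$$
The map $\vartheta\mapsto g_{u,\vartheta}$ is a linear isometry. Define $Z_F(u)\in\mathbb R^p$ by $\vartheta'Z_F(u)=W_F(g_{u,\vartheta})$. This field is stationary with standard normal marginals. Two of its values use disjoint parts of the noise if some coordinate of their arguments differs by more than $r$.

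Given $\mathcal B$ and the sides, write $Z_S(u)=Z_F((u_j)_{j\in S})$ for the corresponding face. Stack these vectors over the nonempty $S\subseteq\mathcal B$ into $Z(u)\in\mathbb R^\nu$, and put
$$T_A(u)=\frac12\sum_{\emptyset\ne S\subseteq A}|Z_S(u)|^2,\qquad\theta(u)=\frac{Z(u)}{|Z(u)|},\qquad\rho(w)=\mathbb EZ(u+w)Z(u)'.$$
For lags, $|w|$ denotes the $\ell^1$ norm.

**Lemma 3.** *Uniformly in $n$, in $|w|\le1$ and in unit vectors $\theta$,*
$$\|\rho(w)-I\|\le c|w|,\qquad|\rho(w)\theta|^2=1-\sum_j|w_j|J_j(\theta)+O(|w|^2+e^{-r}|w|).$$
*For each $\epsilon>0$ there is $c_\epsilon>0$ such that $|\rho(w)\theta|\le1-c_\epsilon\min(|w|,1)$ for all $w$, provided $\min_jJ_j(\theta)\ge\epsilon$ and $n$ is large.*

*Proof.* The matrix $\rho$ is block diagonal, with contractions $\rho_S$ as blocks. The first bound follows from the analogue of (6) for $g_{u,\vartheta}$.

The vector $\rho_S(w)\theta_S$ holds the coefficients of $\Pi g$, where $g=g_{u,\theta_S}$ and $\Pi$ projects onto $\{g_{u+w,\vartheta}:\vartheta\in\mathbb R^p\}$. Let $\tilde g$ be the same affine function as $g$, but supported on $I(u+w)$. Since $\Pi\tilde g=\tilde g$,
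$$\|g\|^2-\|\Pi g\|^2=\|g-\tilde g\|^2-\|\Pi(g-\tilde g)\|^2 .$$
The function $g-\tilde g$ is supported on a set of relative volume $O(|w|)$, and all functions involved are $O(|I(u)|^{-1/2})$. Hence the last term is $O(|w|^2)$. In $\|g-\tilde g\|^2$, the layers at $\zeta_j=0$ contribute $O(e^{-r}|w|)$. Up to the stated error, the layer at $\zeta_j=1$ contributes $|w_j|$ times the $S$th summand of $J_j(\theta)$. Summing over $S$ gives the expansion.

The expansion proves the last claim for $|w|\le\delta$, with $\delta=\delta(\epsilon)$ small. Otherwise some $|w_j|>\delta/d$, and $\sum_{S\ni j}|\theta_S|^2\ge J_j(\theta)/4\ge\epsilon/4$. It remains to bound $\|\rho_S(w)\|$ away from one for $S\ni j$. For $r=\infty$ this norm is continuous in $(w_m)_{m\in S}$ and vanishes at infinity. It is less than one, because nonzero affine functions supported on different boxes cannot coincide. Passing to finite $r$ changes it by $O(e^{-r/2})$. ∎

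Lemma 3 gives $\mathbb E|Z(u)-Z(u')|^2\le c|u-u'|$. By Dudley's entropy bound and Gaussian concentration, for every cube $Q$ of side $\delta\le1$,
$$\mathbb P\Big(\sup_{u,u'\in Q}|Z(u)-Z(u')|>t\sqrt\delta\Big)\le ce^{-t^2/c}.\tag{9}$$

Put $\Delta=1/(dL)$ and $\pi(\lambda)=\lambda^{\nu/2-1}e^{-\lambda}/\Gamma(\nu/2)$. For independent Brownian motions $B_j$, let
$$\Xi_{a,\theta}=\sum_{j\in\mathcal B}\ \sup_{0\le s\le aJ_j(\theta)}\{\sqrt2B_j(s)-s\}.$$
For fixed $\theta$, $\mathbb Ee^{\Xi_{a,\theta}}=\prod_jH(aJ_j(\theta))$, where $H(s)=\mathbb E\exp\sup_{t\le s}\{\sqrt2B_1(t)-t\}$. The Pickands constant of Brownian motion equals one, that is, $H(s)/s\to1$ as $s\to\infty$ (Pickands, 1969; Piterbarg, 1996).

**Lemma 4.** *Fix $a>0$ and a Borel set $E$. Let $Q=v+[0,a\Delta]^d$ and $\lambda\Delta\to1$. Then, with $\theta$ uniform on the sphere,*
$$\frac{\mathbb P\big(\sup_QT_{\mathcal B}>\lambda,\ (\theta(v),\lambda-T_{\mathcal B}(v))\in E\big)}{\pi(\lambda)}\to\mathbb E\int_{\mathbb R}\mathbf 1_E(\theta,t)\,e^t\,\mathbb P(\Xi_{a,\theta}>t\mid\theta)\,dt<\infty .$$
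*For $d\ge2$ the same holds with the block $Z_{\mathcal B}$ deleted and $\nu-p$ in place of $\nu$.*

*Proof.* The direction $\theta(v)$ is uniform and independent of $t=\lambda-T_{\mathcal B}(v)$, which has density $\pi(\lambda)(1-t/\lambda)^{\nu/2-1}e^t$ on $t<\lambda$. Write $Z(v+w)=\rho(w)Z(v)+\xi(w)$. The residual $\xi$ is independent of $Z(v)$, vanishes at $0$ and satisfies (9).

Given $(\theta,t)$, Lemma 3 yields, uniformly in $s\in[0,a]^d$,
$$T_{\mathcal B}(v+\Delta s)-T_{\mathcal B}(v)=-\sum_js_jJ_j(\theta)+\sqrt{2\lambda}\,\theta'\xi(\Delta s)+o_p(1).$$
Moreover, $2(1-\theta'\rho\theta)=1-|\rho\theta|^2+|(\rho-I)\theta|^2$. Hence the increments of the Gaussian term have variances that are at most $c|s-s'|$ and tend to $2\sum_j|s_j-s_j'|J_j(\theta)$. The process thus converges weakly in $C([0,a]^d)$ to $\sum_j\{\sqrt2B_j(s_jJ_j)-s_jJ_j\}$, whose supremum is $\Xi_{a,\theta}$.

For $t>0$, an exceedance requires $\sup|\xi|>\sqrt{2\lambda}-\sqrt{2(\lambda-t)}\ge t/\sqrt{2\lambda}$. This has probability at most $ce^{-t^2/(ca)}$. For $t<0$, the density is at most $\pi(\lambda)(1+|t|)^{\nu/2}e^t$. Since $\nu\ge2$, dominated convergence applies. Deleting a block changes none of these steps. ∎

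**Lemma 5.** *The data and the fields can be constructed on one probability space so that the following hold for all $\mathcal B$ and all sides.*

*(i) With probability tending to one, $|U(\mathcal R_S)-Z_S(u)|\le4L^{-3}$ and $|\Lambda_{\mathcal B}-T_{\mathcal B}(u)|\le cL^{-2}$ for all $u\in\mathcal U$ and all nonempty $S\subseteq\mathcal B$.*

*(ii) $\sup_{u\notin\mathcal U}\Lambda_{\mathcal B}-a_{n,d}\to-\infty$ in probability.*

In (i), the sign of the $j$th coordinate of $U$ is reversed when $j\in S$ and $\tau_j=1$. This affects neither norms nor the intercept coordinate.

*Proof.* For a face $F$ let $D_F(u)=\{x:|x_j-\tau_j|\le e^{-u_j},\ j\in S\}$. Stack the vectors $U(D_F(u))$ over all faces and all $u\in(L^{-10}\mathbb Z)^S$ with $\min_ju_j\ge r-1$ and $u(S)\le N-r$. The result is a sum of $n$ independent centered vectors of dimension $m\le N^{P+1}$. By (6), the third moments of their norms sum to some $b_0\le cm^{3/2}e^{-r/2}$.

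Yurinskii's coupling (Pollard, 2002, Section 10.4) provides a Gaussian vector with the same covariance that lies within $3\delta$ of the sum, except with probability $cb(1+|\log b|/m)$, where $b=b_0m\delta^{-3}$. For $\delta=1/N$ this probability tends to zero.

The covariances are $\int\phi_D\phi_{D'}'\,d\mu$, and they differ from those of the fields $Z_F$ by $O(e^{-r/2})$. There are two cases.

- The boxes belong to different faces. Then they are disjoint, or some coordinate is restricted in only one of them. Either way $|D\cap D'|\le ce^{-r/2}(|D||D'|)^{1/2}$, and (6) applies.
- The boxes belong to the same face. Replace the density of $\mu$ by its value at the projection onto that face, at a relative cost of $O(e^{-r})$. The measure becomes a product of Lebesgue measure in the coordinates $S$ and a fixed measure in the others. Gram–Schmidt then gives exactly the covariance of $Z_F$ with $r=\infty$.

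For covariance matrices, $\|\Sigma^{1/2}-\tilde\Sigma^{1/2}\|\le\|\Sigma-\tilde\Sigma\|^{1/2}$. The two Gaussian vectors can therefore be coupled with mean squared distance $O(m^2e^{-r/2})$. Lemma 1(ii) and (9) extend the approximation from the mesh to all $u$ with $\min_ju_j>r$ and $u(S)<N-r$, with total error at most $3L^{-3}$.

If all depths exceed $r$, then $\mathcal R_S$ is $O(e^{-r})$-close to $D_F$, and $\mathcal R_\emptyset$ is $O(e^{-r})$-close to the cube. Lemma 1 and (7) now give (i).

For (ii), two further events have probability tending to one. First, no observation lies within $n^{-2}$ of the boundary, so depths may be capped at $2N$. Second, every region with $u(S)>N+r$ is empty. Indeed, such a region lies in $\{\prod_{j\in S}|x_j-\tau_j|\le e^{-N-r}\}$, which has volume $O(N^de^{-r}/n)$.

Call $u$ *critical* if some $u_j\le r$ or some $|u(S)-N|\le r$. The critical depths are covered by $O(rN^{d-1})$ unit cubes. By Lemma 2, $\Lambda_{\mathcal B}\le(d-\frac12)L$ on all of them, except with probability $O(L^cN^{-1/2})$.

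At any other $u\notin\mathcal U$, each region is either empty or covered by the approximation above, and $\mathcal R_{\mathcal B}$ is empty. Thus $\Lambda_{\mathcal B}\le T_{\mathcal B}-|Z_{\mathcal B}|^2/2+o(1)$. For $d=1$ this bound is $o(1)$. For $d\ge2$ and any fixed $z$, Lemma 4 shows that it exceeds $a_{n,d}+z$ somewhere with probability at most
$$c(N/\Delta)^dL^{-p/2}\pi(a_{n,d}+z)=O(L^{-p/2}).\qquad∎$$

**Lemma 6.** *Let $\lambda_{\mathcal B}=a_{n,|\mathcal B|}+z_{\mathcal B}$ with $z_{\mathcal B}$ fixed. The probability that $T_{\mathcal B}\le\lambda_{\mathcal B}$ on $\mathcal U$, for all $\mathcal B$ and all sides, tends to $\exp(-\sum_{\mathcal B}e^{-z_{\mathcal B}})$.*

*Proof.* The limits are taken in the order $n\to\infty$, $a\to\infty$, $\epsilon\to0$, where $a$ is a perfect square.

*Step 1: blocks.* For each $\mathcal B$ and each choice of sides, tile the depth space by cubes of side $\Delta$, called *atoms*. The lowest corner of a cube is its *base*. By (4), the number $m_{\mathcal B}$ of atoms that meet $\mathcal U$, summed over the sides, satisfies
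$$m_{\mathcal B}\,\pi(\lambda_{\mathcal B})\sim\frac{2^dN^d}{d!\,\Delta^d}\,\pi(\lambda_{\mathcal B})\to\frac{e^{-z_{\mathcal B}}}{\kappa_d}.\tag{10}$$
Form cubic *blocks* of $a^d$ atoms, separated by corridors $\sqrt a$ atoms wide, and keep the blocks contained in $\mathcal U$. By Lemma 4 and (10), the atoms left over contain an exceedance with probability $O(a^{-1/2})+o(1)$.

*Step 2: truncation.* Define
$$\Theta_t=\Big\{\theta:\sum_{S\subseteq A}|\theta_S|^2\le\frac{|A|}d+t\ \text{ for all }\emptyset\ne A\subsetneq\mathcal B\Big\},$$
so that $\Theta_0$ is the event in (3). Call the base $v$ of an atom *good* if
$$|T_{\mathcal B}(v)-\lambda_{\mathcal B}|\le1/\epsilon,\qquad\theta(v)\in\Theta_{-\epsilon},\qquad\min_jJ_j(\theta(v))\ge\epsilon .$$
By (10), the expected number of good bases is $O_\epsilon(1)$.

Call an atom *bad* if it contains an exceedance and its base $v$ is not good, although $\theta(v)\in\Theta_\epsilon$. As $\epsilon\downarrow0$, the corresponding sets $E$ in Lemma 4 decrease to a null set. An atom is therefore bad with probability at most $\{\eta(\epsilon)+o(1)\}\pi(\lambda_{\mathcal B})$, where $\eta(\epsilon)\to0$.

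For a block $Q$, let $I_Q$ indicate that $Q$ contains both an exceedance and an atom with a good base. By (9), with overwhelming probability $Z$ oscillates by at most $L^{1/4}$ on every block. On a block with an exceedance, $\theta(\cdot)$ then oscillates by $O(L^{-1/4})$.

Lemma 4, applied to a proper subset $A$ in place of $\mathcal B$, gives
$$\mathbb P\Big(\sup_{[0,N]^A}T_A>|A|L+\sqrt L\Big)\le L^ce^{-\sqrt L}\to0 .$$
Hence, with probability tending to one, every atom of a block that contains an exceedance has $\theta(v)\in\Theta_\epsilon$. An exceedance in a block then forces $I_Q=1$ or a bad atom. Consequently the probability in the lemma differs from $\mathbb P(\sum_QI_Q=0)$ by $O(a^{-1/2}+\eta(\epsilon))+o(1)$.

*Step 3: the mean.* Let $E_Q$ be the event that $Q$ contains an exceedance and that $\theta(\cdot)\in\Theta_0$ at the base of $Q$. Under the oscillation bound, $I_Q=1$ implies $E_Q$, while $E_Q\cap\{I_Q=0\}$ implies that $Q$ has a bad atom. Lemma 4 and (10) give
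$$\sum_Q\mathbb EI_Q=\sum_{\mathcal B}\frac{e^{-z_{\mathcal B}}}{\kappa_d}\,\frac{\mathbb E\big[\mathbf 1_{\Theta_0}\prod_jH(aJ_j)\big]}{(a+\sqrt a)^d}+O(\eta(\epsilon))+o(1).$$
By bounded convergence, the second fraction tends to $\kappa_d$ as $a\to\infty$.

*Step 4: dependence.* For blocks $Q,Q'$ belonging to $\mathcal B,\mathcal B'$, let $A$ be the set of $j\in\mathcal B\cap\mathcal B'$ for which the sides agree and the ranges of $u_j$ are within distance $r$. Call the blocks *neighbors* if $A\ne\emptyset$. A block uses a part of the noise that is disjoint from the parts used by all its non-neighbors. Theorem 1 of Arratia, Goldstein and Gordon (1989) therefore gives
$$\Big|\mathbb P\Big(\sum_QI_Q=0\Big)-e^{-\sum_Q\mathbb EI_Q}\Big|\le\sum_{\text{neighbors}}\mathbb EI_Q\,\mathbb EI_{Q'}+\sum_{\text{distinct neighbors}}\mathbb EI_QI_{Q'} .$$
The neighbors of a block form a fraction $O(r/N)$ of the blocks of each $\mathcal B'$, so the first sum tends to zero. The second sum is at most the sum of $\mathbb P(v\text{ and }v'\text{ are good})$ over bases of atoms in distinct neighboring blocks. There are two cases.

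Case 1: $A\ne\mathcal B'$, or symmetrically $A\ne\mathcal B$. Put $d'=|\mathcal B'|$. The gamma variable $T_{\mathcal B'}(v')-T_A(v')$ involves only the sets $S\not\subseteq A$, so it is independent of $Z(v)$. If $v'$ is good, this variable is at least
$$(1-|A|/d'+\epsilon)(\lambda_{\mathcal B'}-1/\epsilon)\ge(d'-|A|+\epsilon)L .$$
This has probability at most $L^cN^{-(d'-|A|)-\epsilon}$. Given $v$ and $A$, there are at most $L^cN^{d'-|A|}$ choices of $v'$. The total contribution is $O_\epsilon(L^cN^{-\epsilon})\to0$.

Case 2: $A=\mathcal B=\mathcal B'$. Here $w=v'-v=\Delta m$ for an integer vector $m$ with $\sqrt a\le|m|\le L^c$. Put $\delta=\min(|w|,1)$ and write $Z(v')=\rho(w)Z(v)+\xi$. The residual $\xi$ is independent of $Z(v)$, and its covariance has norm at most $c\delta$. If both bases are good, then $|Z(v')|=|Z(v)|+O_\epsilon(L^{-1/2})$, while Lemma 3 gives $|\rho(w)Z(v)|\le(1-c_\epsilon\delta)|Z(v)|$. For $a$ large in terms of $\epsilon$, this forces $|\xi|\ge c_\epsilon'\delta\sqrt L$. That event has probability at most $c\exp(-c_\epsilon''\delta L)$. The total contribution is at most
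$$O_\epsilon(1)\Big\{\sum_{|m|\ge\sqrt a}e^{-c_\epsilon''|m|/d}+L^ce^{-c_\epsilon''L}\Big\},$$
which vanishes as $n\to\infty$ and then $a\to\infty$. The four steps together prove the lemma. ∎

**Proof of Theorem 4.1.** Lemmas 5 and 6 give the joint limit of the $M_{\mathcal B}$. They also show that $\hat u_{\mathcal B}\in\mathcal U$ with probability tending to one.

For the locations, partition each simplex into finitely many Jordan measurable pieces of positive volume, and let $z_{\mathcal B}$ take a different value on each piece. The blocks that straddle two pieces form a vanishing fraction, and (10) is multiplied by the relative volume of the piece. The proof of Lemma 6 is otherwise unchanged. Thus the centered maxima over the pieces converge to independent Gumbel variables, whose locations are the logarithms of the relative volumes. The index of the largest of such variables is independent of their maximum, and its probabilities are the relative volumes. Since the partitions are arbitrary, the theorem follows. ∎

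### Proof of Theorem 4.2

For a model in $\mathcal A_n(\gamma)$, write $\mathbf x'(\beta_S-\beta^0)=n^{-1/2}h_S'\phi_{\mathcal R_S}(\mathbf x)$ on $\mathcal R_S$. Then $|h_S|^2=2\gamma_SL$, and the log-likelihood ratio against $H_0$ is $\sum_S\ell_{\mathcal R_S}(h_S)$.

(i) Take all sides equal to $0$ and $h_S=\sqrt{2\gamma_SL}\,(1,0,\dots,0)'$. Draw the depths independently and uniformly from $\{2r,4r,\dots\}\cap[0,N/(2d)]$, a set with $m=N^{1-o(1)}$ elements. On this lattice, the intercept coordinates $Z_{S,0}$ belonging to distinct pairs $(S,(u_j)_{j\in S})$ are independent standard normal variables. Put
$$Y_A(u)=\sum_{\emptyset\ne S\subseteq A}\sqrt{2\gamma_SL}\,Z_{S,0}(u),\qquad R(u)=\exp\{Y_{\mathcal B}(u)-\gamma(\mathcal B)L\}.$$
By Lemmas 1(iii) and 5(i), the likelihood ratio at $u$ is $R(u)\{1+o_p(1)\}$ under $H_0$, uniformly in $u$.

Choose $\epsilon>0$ with $\gamma(A)+2\epsilon<|A|$ for all nonempty $A$. Let $\tilde R(u)$ be $R(u)$ multiplied by the indicator that $Y_A(u)\le\{2\gamma(A)+\epsilon\}L$ for all $A$. Under the law tilted by $R(u)$, the variable $Y_A(u)$ is normal with mean and variance $2\gamma(A)L$. Hence $\mathbb E\tilde R(u)\to1$.

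Suppose $u$ and $u'$ agree exactly on the coordinates in $A$. The factors of $R(u)R(u')$ with $S\not\subseteq A$ are independent and have mean one. If $A=\emptyset$, then $\mathbb E\tilde R(u)\tilde R(u')\le1$. Otherwise
$$\mathbb E\tilde R(u)\tilde R(u')\le e^{\{\gamma(A)+\epsilon\}L}\,\mathbb Ee^{Y_A(u)-\gamma(A)L}=N^{\gamma(A)+\epsilon},$$
and such pairs form a fraction at most $m^{-|A|}$ of all pairs. The average of $\tilde R$ therefore tends to one in mean square, and the average of $R-\tilde R$ tends to zero in mean.

It follows that the likelihood ratio of the mixture tends to one in probability under $H_0$. The total variation distance between the mixture and $H_0$ thus tends to zero, which proves (i).

(ii) Let $\mathbb P_1\in\mathcal A_n(\gamma)$; all bounds below are uniform over this class. The shift $\delta(\mathbf x)$ of the linear predictor is $O(\sqrt Le^{-r/2})$ by (6), and $\int\delta^2d\mu=O(L/n)$. Hence the likelihood ratio has second moment at most $(1+cL/n)^n\le N^c$ under $H_0$. By the Cauchy–Schwarz inequality, the overwhelming event of Lemma 1 has $\mathbb P_1$-probability tending to one.

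Choose $A$ with $\gamma(A)>|A|$, and consider the grid formed by the true change points in $A$ alone. Its regions are $O(e^{-r})$-close to the true regions $\mathcal R_S$, $S\subseteq A$. On the event of Lemma 1, (7) gives
$$M_A\ge\frac12\sum_{\emptyset\ne S\subseteq A}|U(\mathcal R_S)|^2-o(1).$$
Since $\mathbb E_1(\dot\ell\mid\mathbf x)=\iota(\mathbf x)\delta(\mathbf x)+O(\delta(\mathbf x)^2)$, the vector $U(\mathcal R_S)$ has mean $h_S+o(1)$ and bounded covariance under $\mathbb P_1$. Therefore $M_A\ge\gamma(A)L-O_p(\sqrt L)$, whereas $a_{n,|A|}=|A|L+O(\log L)$. The test (5) rejects with probability tending to one. ∎

### Proof of Corollary 4.1

Put $z_{n,\mathcal B}=\mathrm{pen}_n(\mathcal B)-a_{n,|\mathcal B|}$. The limiting distribution function in Theorem 4.1 is continuous, so the convergence to it is uniform. Hence
$$\mathbb P(\hat{\mathcal B}=\emptyset)=\exp\Big(-\sum_{\mathcal B\neq\emptyset}e^{-z_{n,\mathcal B}}\Big)+o(1),$$
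which gives the first claim. For the second, the maximum of the variables $X_{\mathcal B}-z_{\mathcal B}$ is positive with probability $1-e^{-q}$. Independently of its value, it is attained at $\mathcal B$ with probability $e^{-z_{\mathcal B}}/q$. ∎
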